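# SUCCESSIVE REVERSE CONVEX CONSTRAINTS: CARVING A POLYTOPE FROM THE INTERIOR OF A SIMPLEX IN LOGARITHMICALLY MANY STEPS

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

This paper deals with the operation of imposing a reverse convex constraint on a polytope and then taking the convex hull. Let $D\subset R^n$ be a polytope and $G$ an open convex set not containing $D$. Following Tuy's description [9] of $D\setminus G$ as an «excised» set, we call the passage from $D$ to $\mathrm{co}(D\setminus G)$ an *excision*. The result is again a polytope, so the operation can be repeated. Given an $n$-simplex $S\subset R^n$ and a polytope $P\subset S$, we may therefore pose the problem:

$$\begin{array}{c}\text{Minimize } r,\ \text{ subject to}\\ D_0=S,\qquad D_j=\mathrm{co}(D_{j-1}\setminus G_j)\quad (j=1,\dots,r),\qquad D_r=P,\end{array}$$

where the $G_j$ are arbitrary open convex sets. Denote the minimum by $r(P)$. A linear cut is an excision, so $r(P)\le m$ if $P$ is the solution set of $m$ linear inequalities. We ask how much can be saved by using reverse convex constraints instead.

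That $\mathrm{co}(D\setminus G)$ is a polytope was proved by Hillestad and Jacobsen [6]. Extensions to unbounded sets are due to Tuy [9] and to Sen and Sherali [8]. Repeated excisions have been studied with the sets $G_j$ prescribed. Balas [1] obtains the hull of a 0–1 program in $n$ steps, and Balas, Tama and Tind [2] examine when given reverse convex constraints can be convexified one at a time. For the related split rank, where each round uses all lattice strips, a bound polynomial in the input length is given in [3].

On the geometric side, the closest constructions are corner cutting of polygons [4] and the hierarchies of Dobkin and Kirkpatrick [5], which have logarithmic depth in dimensions two and three. The planar case of our upper bound is in essence this idea. In polar form, these hierarchies delete many pairwise nonadjacent facets at once, and for $n\ge4$ such facets need not exist. We have found no earlier study of $r(P)$.

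Throughout, $n\ge2$, polytopes are nonempty, and logarithms are to base 2. Let $P$ lie in the *interior* of $S$, have $N$ vertices, and be the solution set of $m$ linear inequalities. We shall prove that

$$r(P)\le 6\log N+3\log n+27,\qquad\quad r(P)\le 33\log m+79 .$$

The second bound does not involve the dimension. Neither bound depends on the size of the coefficients, and no auxiliary variables are used.

For each fixed $n$, the orders $\log N$ and $\log m$ are best possible in the worst case. When $n$ varies too, our worst-case upper and lower bounds differ by a factor $O(\log n)$. If $n\ge4$ and $\dim P<n$, we determine $r(P)$ up to absolute constants for *every* such $P$: it has order $\log n+\log\log 2N$. The upper bounds fail if $P$ is allowed to touch the boundary of $S$.

Section 1 describes what a few excisions can and cannot do. In Section 2 we show that corners can be cut in many parallel planes at once, and in Section 3 we use this to prove the bound in terms of $N$. Section 4 gives a device, available for $n\ge4$, which squares the number of vertices of a polygon. It yields the bound in terms of $m$ and the result for $\dim P<n$. The worst-case lower bound is proved in Section 5, and Section 6 contains examples.

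## 1. BASIC PROPERTIES

We use the result of [6] in the form given in [9], Proposition 2: *$\mathrm{co}(D\setminus G)$ is a polytope whose vertices are endpoints of the sets $\mathrm{co}(E\setminus G)$, where $E$ runs over the edges of $D$* (the case where $D$ is a point is trivial). Thus every new vertex lies on an edge of $D$, and each edge carries at most one new vertex.

Recall also that, if $F$ is a face of $D$ and $X\subset D$, then

$$F\cap \mathrm{co}\,X=\mathrm{co}(F\cap X),\quad\text{and this set is a face of }\mathrm{co}\,X. \tag{1}$$

**PROPOSITION 1.** *Let $P\subset\mathrm{int}\,S$ have $N$ vertices. Then*

$$r(P)\ge\log(n+1),\qquad r(P)\ge\tfrac12\log\log 2N .$$

*If $n\le3$, then also $r(P)\ge\frac12\log N-1$.*

*Proof.* Put $r=r(P)$. By induction, a vertex of $D_j$ has at most $2^j$ nonzero barycentric coordinates with respect to $S$. Hence $n+1\le 2^r$.

An excision turns $V$ vertices into at most $V+\binom V2\le V^2$ vertices. Hence $\log 2N\le 1+2^r\log(n+1)\le 1+r2^r\le4^r$. If $n\le 3$, a polytope with $V$ vertices has at most $3V$ edges, so $N\le4^{r+1}$. //

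Call a family of edges of $D$ *bipartite* if there is a set $T$ of vertices containing exactly one endpoint of each edge of the family.

**PROPOSITION 2.** *Let $Z$ consist of one or two relatively interior points of each edge of a nonempty bipartite family of edges of $D$. Let $W$ be a set of vertices lying on none of these edges. Then $\mathrm{co}(Z\cup W)$ can be obtained from $D$ by at most three excisions.*

*Proof.* For a face $F$ of $D$, let $\varphi_F$ be an affine function which vanishes on $F$ and is negative on $D\setminus F$. Write each edge of the family as $E=[u_E,v_E]$ with $u_E\in T$, and let $p_E$ be the point of $Z\cap E$ nearest to $u_E$. Choose an affine function $h_E$ with $h_E(u_E)<0=h_E(p_E)$, and set

$$G=\{x:\ h_E(x)+M\varphi_E(x)<0\ \text{ for all }E,\quad \varphi_w(x)<0\ \text{ for all } w\in W\}.$$

If $E'\ne E$, then $p_{E'}\notin E$, and either $u_{E'}=u_E$ or $u_{E'}\notin E$. So for large $M$ the function $h_E+M\varphi_E$ is negative on $[u_{E'},p_{E'}]$. It follows that $E\setminus G=[p_E,v_E]$ for every $E$, while $W\cap G=\emptyset$. By (1), the segments $[p_E,v_E]$ are edges of $\mathrm{co}(D\setminus G)$, and the points of $W$ are vertices.

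Repeat the construction for those edges $[p_E,v_E]$ which carry a second point of $Z$. This time their endpoints $v_E$ play the role of $T$, and the points $p_E$ of the other edges are added to $W$. We obtain a polytope $D'$ having all points of $Z\cup W$ among its vertices.

Finally, remove from $D'$ the set $\{\varphi_p<0 \text{ for all } p\in Z\cup W\}$, where the $\varphi_p$ now refer to $D'$. Exactly $Z\cup W$ remains. //

**PROPOSITION 3.** *Let $F_1,\dots,F_k$ be pairwise disjoint faces of $D$, each a simplex with $d\ge2$ vertices. Let $Z$ consist of one or two relatively interior points of each $F_i$. Then $\mathrm{co}\,Z$ can be obtained from $D$ by at most $3\lceil\log d\rceil$ excisions.*

*Proof.* For $p\in Z\cap F_i$ and a nonempty set $J$ of vertices of $F_i$, let $p_J$ be the point of $\mathrm{co}\,J$ whose barycentric coordinates on $J$ are proportional to those of $p$.

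Suppose the vertices of $F_i$ are partitioned into groups $J$. The distinct points $p_J$ are affinely independent, because the groups are disjoint and each contributes at most two points. We maintain the property that, for each $i$, the simplex they span is a face of the current polytope. This holds initially, with the groups taken to be singletons.

Merge the groups of each $F_i$ in pairs, leaving at most one unpaired. For a pair $J,J'$, the point $p_{J\cup J'}$ is interior to the edge $[p_J,p_{J'}]$. These edges form a bipartite family, and each carries at most two new points. Apply Proposition 2, with $W$ consisting of the points of the unpaired groups. The property is preserved by (1). After $\lceil\log d\rceil$ mergers, each $F_i$ has a single group and we have reached $\mathrm{co}\,Z$. //

## 2. CUTTING CORNERS IN PARALLEL PLANES

A compact convex set with nonempty interior will be called a *round body* if its boundary contains no segment and it has a unique supporting hyperplane at each boundary point.

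**PROPOSITION 4.** *Let $P$ be a polytope in the interior of a polytope $D$. For each vertex $s$ of $P$, let $\ell_s$ be a nonconstant affine function which vanishes at $s$ and is negative on $P\setminus\{s\}$. Then there is a round body $K$ with $P\subset K\subset\mathrm{int}\,D$ which is supported at each $s$ by the hyperplane $\ell_s=0$.*

*Proof.* Let $g_j\le0$ be the facet inequalities of $D$. Consider the strictly convex functions

$$q_j(x)=g_j(x)+\varepsilon(1+|x|^2),\qquad q_s(x)=\ell_s(x)+\varepsilon|x-s|^2 .$$

For small $\varepsilon,\delta>0$, all these functions except $q_s$ are less than $-\delta$ at the vertex $s$. Put

$$\Phi=\sum_q\big(\max\{q+\delta,0\}\big)^2,\qquad K=\{\Phi\le\delta^2\}.$$

The function $\Phi$ is convex and continuously differentiable. On $K$ every $q$ is nonpositive, so $K\subset\mathrm{int}\,D$. Also $\Phi(s)=\delta^2$ and $\nabla\Phi(s)=2\delta\nabla\ell_s\ne0$. Hence $P\subset K$, $\min\Phi<\delta^2$, and $\nabla\Phi\neq0$ on $\partial K=\{\Phi=\delta^2\}$. Near any boundary point at least one summand of $\Phi$ is strictly convex, so $\partial K$ contains no segment. //

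Let $K\subset R^n$ be a round body, and let $\Pi_1,\dots,\Pi_k$ be distinct parallel two-dimensional planes meeting $\mathrm{int}\,K$. Each section $K_i=K\cap\Pi_i$ is then a round body in its plane. For a direction $\nu$ parallel to the planes, let $H_i(\nu)$ be the supporting half-plane of $K_i$ with outer normal $\nu$.

Let $V$ be a finite set of such directions, with consecutive ones making angles less than $180^\circ$. Define

$$C_i(V)=\bigcap_{\nu\in V}H_i(\nu),\qquad C(V)=\mathrm{co}\bigcup_i C_i(V).$$

The polygon $C_i(V)$ is circumscribed about $K_i$. It has $|V|$ sides, each touching $K_i$ at an interior point of the side.

**PROPOSITION 5.** (i) *Let $X_j\subset H_j(\nu)$, $j=1,\dots,k$, be convex polygons. A side of $X_i$ lying on the boundary line of $H_i(\nu)$ is an edge of $\mathrm{co}\bigcup_jX_j$.*

(ii) *Let $|V_0|=4$. Let $A$ be a nonempty finite set of boundary points of the sections $K_i$, at which the outer normals of the sections take at most $\mu$ different directions. Then $\mathrm{co}\,A$ can be obtained from $C(V_0)$ by at most $3\log\mu+6$ excisions.*

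*Proof.* (i) The boundary line of $H_i(\nu)$ misses $\mathrm{int}\,K$. It therefore lies in a hyperplane $g=0$ with $g\le0$ on $K$ ([7], Theorem 11.2). Since $K$ is round, $g$ vanishes at just one point of $K$, and this point lies in $\Pi_i$.

As $\Pi_i$ meets $\mathrm{int}\,K$, the gradient of $g$ along the planes is a positive multiple of $\nu$. Thus for $j\ne i$ we have $\max_{X_j}g\le\max_{K_j}g<0$. So $g$ exposes the given side.

(ii) By (i), all sides of all the polygons $C_i(V)$ are edges of $C(V)$. If $|V|$ is even, they form a bipartite family.

Let $V'$ be obtained by inserting one direction strictly between every two consecutive directions of $V$. This cuts off each corner of $C_i(V)$ between the two neighbouring points of contact. The vertices of $C_i(V')$ therefore consist of two interior points of each side of $C_i(V)$. By Proposition 2, three excisions lead from $C(V)$ to $C(V')$.

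After $h=\lfloor\log\mu\rfloor+1$ such doublings, each gap of $V_0$ contains $2^h-1\ge\mu$ new directions. These can be prescribed at will, by inserting medians first. So we can include all the normals at the points of $A$. Each point of $A$ is then the point of contact of a side, and one more application of Proposition 2 gives $\mathrm{co}\,A$. The total is at most $3h+3\le3\log\mu+6$. //

## 3. THE CONSTRUCTION

To use Proposition 5 we must first produce a rectangle in a plane through each vertex of $P$. We do this inside a product of two simplices.

**PROPOSITION 6.** *Let $n\ge3$ and $P\subset\mathrm{int}\,S$. Two linear cuts transform $S$ into a polytope which, after a projective change of coordinates, is a product $Q=\Delta\times\Delta'$ of a triangle and an $(n-2)$-simplex. This can be done so that $P\subset\mathrm{int}\,Q$ and the projection $\pi:Q\to\Delta$ is one-to-one on the vertices of $P$.*

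*Proof.* Let $\lambda_0,\dots,\lambda_n$ be the barycentric coordinates of $S$, and put $\lambda_0'=\lambda_0-\sum_{j\ge1}\varepsilon_j\lambda_j$. Choose the $\varepsilon_j>0$ so small that $\lambda_0'>0$ on $P$. By avoiding finitely many hyperplanes in the space of the $\varepsilon_j$, we can also make $\lambda_0'/\lambda_1$ take distinct values at the vertices of $P$.

Put $\kappa=\lambda_0'+\lambda_1+\lambda_2$ and make the cuts

$$\lambda_0'\ge0,\qquad \lambda_3+\dots+\lambda_n\le M\kappa,$$

with $M$ so large that the second holds strictly on $P$. On the remaining polytope $\kappa>0$. The projective map

$$x\mapsto \kappa^{-1}(\lambda_0',\lambda_1;\ \lambda_3,\dots,\lambda_n)$$

carries this polytope onto a product with the required properties. //

This map and its inverse preserve convexity and openness between the half-space $\kappa>0$ and its image. Excisions inside $Q$ may thus be performed in either system of coordinates, and $m$, $N$ and $\dim P$ are unaffected. We use the new coordinates whenever $Q$ appears.

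Call a nonempty finite set $A\subset\mathrm{int}\,Q$ a *frame* if every point of $\pi(A)$ is a vertex of $\mathrm{co}\,\pi(A)$ and at most two points of $A$ have the same projection.

**PROPOSITION 7.** *In the situation of Proposition 6, let $P$ have $N$ vertices and be the solution set of $m$ linear inequalities. There is a frame $A$ with $|\pi(A)|=2N$ such that $P$ can be obtained from $\mathrm{co}\,A$ by at most $3\log\min\{m,N\}+9$ excisions. If $\dim P<n$, there is such a frame for which three excisions suffice.*

*Proof.* Choose linear coordinates $(a,y)$ in the plane of $\Delta$ so that $a$ takes distinct values $a_s$ at the vertices $s$ of $P$. Write the coordinates of the second factor as $(w,z)\in R^{n-3}\times R$. Let $\Pi_s$ be the plane $a=a_s$, $w=w_s$ through $s$. These planes are distinct and parallel to the $(y,z)$-plane.

We first choose functions $\ell_s$ as in Proposition 4 whose gradients have nonzero projections on the $(y,z)$-plane, pointing in at most $\min\{m,N\}$ directions. Project the outer normals of the $m$ inequalities on this plane. The nonzero projections divide the circle of directions into at most $m$ open arcs. Mark one direction in each arc.

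Any nonzero interior vector of the normal cone of $P$ at $s$ may serve as $\nabla\ell_s$. The interior of this cone projects onto the interior of a two-dimensional cone generated by some of the projected normals ([7], Theorem 6.6). The latter contains one of the arcs, and hence a marked direction. This gives the required choice.

Let $K\subset\mathrm{int}\,Q$ be the round body furnished by Proposition 4. The plane $\Pi_s$ is not contained in the tangent hyperplane at $s$, so it meets $\mathrm{int}\,K$. Let $[z_s^-,z_s^+]$ be the range of $z$ on $K\cap\Pi_s$.

Take a planar round body $\Omega\subset\mathrm{int}\,\Delta$ with $\pi(K)\subset\mathrm{int}\,\Omega$. Let $(a_s,y_s^-)$ and $(a_s,y_s^+)$ be the points where the line $a=a_s$ meets $\partial\Omega$. The $4N$ points

$$(a_s,\ y_s^\pm,\ w_s,\ z_s^\pm)$$

form a frame $A$ with $|\pi(A)|=2N$. They are the corners of one rectangle in each plane $\Pi_s$.

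By Proposition 5 (i), the sides $z=z_s^\pm$ of these rectangles are edges of $\mathrm{co}\,A$, and they are pairwise disjoint. Let $V_0$ consist of the four directions along the $y$- and $z$-axes. Each of these edges contains two vertices of $C_s(V_0)$ in its interior. So three excisions give $C(V_0)$, and Proposition 5 (ii) then gives $P$ within the stated bound.

Now suppose that $P$ lies in a hyperplane $H$. Choose a vector $d$ not parallel to $H$ and very close to the unit vector of the $y$-axis. On the line through $s$ with direction $d$, take the segment $I_s$ lying over $\Omega$. The endpoints of these segments form a frame $A$ with $|\pi(A)|=2N$.

The affine function which equals $\ell_s$ on $H$ and is constant along $d$ exposes $I_s$ in $\mathrm{co}\,A$. Thus the $I_s$ are pairwise disjoint edges. Since $s$ is interior to $I_s$, Proposition 2 gives $P$. //

**PROPOSITION 8.** *Every polytope $P\subset\mathrm{int}\,S$ with $N$ vertices satisfies*

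$$r(P)\le 6\log N+3\log n+27 .$$

*Proof.* Let $n=2$, and take $K\subset \mathrm{int}\,S$ from Proposition 4. Let $V_0$ consist of the three outer normals of $S$ and one further direction. Four linear cuts give $C(V_0)$, so by Proposition 5 (ii)

$$r(P)\le3\log N+10\qquad(n=2). \tag{2}$$

For $n\ge3$ we proceed as follows.

*Step 1.* Pass from $S$ to $Q$ by two cuts, and let $A$ be the first frame of Proposition 7.

*Step 2.* By (2), the polygon $\Gamma=\mathrm{co}\,\pi(A)$ is obtained from $\Delta$ by at most $3\log N+13$ excisions. Replacing each removed set $G$ by $G\times R^{n-2}$, pass from $Q$ to $\Gamma\times\Delta'$.

*Step 3.* The simplices $\{\gamma\}\times\Delta'$, $\gamma\in\pi(A)$, are pairwise disjoint faces of $\Gamma\times\Delta'$. By Proposition 3, pass to $\mathrm{co}\,A$ with at most $3\log n+3$ excisions.

*Step 4.* By Proposition 7, pass to $P$ with at most $3\log N+9$ excisions.

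Adding the four contributions gives the bound. //

*Remark 1.* Proposition 8 bounds the number of constraints, and a single constraint may be more complicated than a linear one. Inspection of the proof shows that each removed set can be taken to be an open polyhedron defined by $O(N^2+nN)$ inequalities.

## 4. SQUARING THE NUMBER OF VERTICES

For $n\ge4$, a frame can be reached much faster than in Steps 2 and 3. The starting point is a classical fact, familiar from Delaunay triangulations of points on two skew lines: two convex arcs in skew position in $R^4$ span quadratically many edges. We shall select a point on each of these edges and bring the selected points back into a plane.

A *chain* of length $h$ is a sequence of finite sets $A_0,\dots,A_h$ such that:

* each $A_j$ is the vertex set of its convex hull;
* $A_{j+1}$ consists of one interior point of each edge of a bipartite family of edges of $\mathrm{co}\,A_j$.

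By Proposition 2, each step of a chain costs at most three excisions.

Write the points of $R^4$ as $(x,z)=(x_1,x_2,x_3,z)$, with unit vectors $e_1,\dots,e_4$. A chain in $R^4$ is *lower* if each vertex, and each edge used, is the set of minimizers on the corresponding polytope of a linear form with positive coefficient of $z$. The next proposition applies the standard device of placing small flattened copies of a configuration at the vertices of a polytope.

**PROPOSITION 9.** *Let $A_0,\dots,A_h$ be a lower chain, and let $n\ge4$. Let finitely many points $c_i\in R^n$ and linear forms $\ell_i$ satisfy $\ell_i(c_i)<\ell_i(c_{i'})$ for $i'\ne i$. Let $L_i:R^3\to\ker\ell_i$ be injective linear maps, let $\ell_i(v_i)=1$, and put*

$$\psi_i(x,z)=c_i+\varepsilon L_ix+\varepsilon^2zv_i .$$

*For all small $\varepsilon>0$, the sets $B_j=\bigcup_i\psi_i(A_j)$ form a chain. If $n=4$ and every $\ell_i$ has positive coefficient of $z$, this chain is lower.*

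*Proof.* Let $F$ be a vertex or a used edge of $\mathrm{co}\,A_j$, given as the set of minimizers of $z-\xi\cdot x$. Choose a linear form $\eta$ on $R^n$ with $\eta(L_ix)=\xi\cdot x$ and $\eta(v_i)=0$. Put $\ell=\ell_i-\varepsilon\eta$. Then

$$\ell(\psi_i(x,z))=\ell(c_i)+\varepsilon^2(z-\xi\cdot x).$$

On the copy with index $i'\ne i$, the values of $\ell$ tend to $\ell_i(c_{i'})>\ell_i(c_i)$ as $\varepsilon\to0$. So for small $\varepsilon$, the set of minimizers of $\ell$ on $\mathrm{co}\,B_j$ is $\psi_i(F)$.

Only finitely many faces are involved. The copies are disjoint, so the families of edges remain bipartite. The last assertion follows from $\ell\to\ell_i$. //

**PROPOSITION 10.** *For every $k\ge0$ there is a lower chain of length $2k$ which starts with $2\cdot4^k$ points and ends with*

$$\{(t,0,0,t^2):t\in\Theta\},\qquad \Theta\subset(0,1),\quad|\Theta|=2^{2^k}.$$

*Proof.* For $k=0$ take $\Theta=\{1/3,2/3\}$. Given the chain for $k$, apply Proposition 9 in $R^4$ with four copies, indexed by $\sigma,\sigma'=\pm1$, where

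$$c=(0,\sigma,\sigma',0),\qquad \ell=z-\sigma x_2-\sigma'x_3,\qquad v=e_4 .$$

Choose $L$ with $Le_1=\sigma e_1$ if $\sigma'=1$, and with $Le_1=\sigma e_2+e_4$ if $\sigma'=-1$. We get a lower chain which starts with $2\cdot4^{k+1}$ points and ends with the points

$$a^\sigma_t=(\sigma\varepsilon t,\ \sigma,\ 1,\ \varepsilon^2t^2),\qquad b^\sigma_u=(0,\ \sigma(1+\varepsilon u),\ -1,\ \varepsilon u+\varepsilon^2u^2)\qquad(t,u\in\Theta).$$

We extend it by two steps.

Fix $\sigma,t,u$, and consider the form

$$z-2\varepsilon t\sigma x_1-(1+2\varepsilon u)\sigma x_2-\tfrac12\varepsilon^2(u^2-t^2)x_3 .$$

Put $\beta=-1-2\varepsilon u-\frac12\varepsilon^2(t^2+u^2)$. The value of the form is $\beta+\varepsilon^2(t'-t)^2$ at $a^\sigma_{t'}$, and $\beta+\varepsilon^2(u'-u)^2$ at $b^\sigma_{u'}$. At the points with superscript $-\sigma$ it is $1+O(\varepsilon)$. So for small $\varepsilon$ its set of minimizers is $[a_t^\sigma,b_u^\sigma]$. These segments thus form a bipartite family of edges.

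In the $(x_3,z)$-plane, the edge $[a_t^\sigma,b_u^\sigma]$ projects onto the segment from $(1,\varepsilon^2t^2)$ to $(-1,\varepsilon u+\varepsilon^2u^2)$. This segment does not depend on $\sigma$, and different pairs $(t,u)$ give different lines.

For $0<\theta<\frac12$ and $\varepsilon^2<\frac12$, each such segment meets the parabola $z=x_3^2-\theta$ at a point with abscissa $\tau_{tu}\in(0,1)$. Two different lines have at most one common point, so we can choose $\theta$ for which all the $\tau_{tu}$ are distinct. Let $p^\sigma_{tu}$ be the point of $[a_t^\sigma,b_u^\sigma]$ with $x_3=\tau_{tu}$. These points form the next set of the chain.

On their convex hull, the form $z-2\tau_{tu}x_3$ is minimized exactly on $[p^+_{tu},p^-_{tu}]$. These segments are therefore pairwise disjoint edges. Small perturbations of the form expose their endpoints, so the chain remains lower.

The points $p^+_{tu}$ and $p^-_{tu}$ are distinct and differ only in the signs of $x_1,x_2$. Their midpoint is $(0,0,\tau_{tu},\tau_{tu}^2-\theta)$. Take these $|\Theta|^2$ midpoints as the last set. Exchanging $x_1$ with $x_3$ and adding $\theta$ to $z$ throughout the chain completes the induction. //

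**PROPOSITION 11.** *In the situation of Proposition 6, let $n\ge4$, and let $A$ be a frame with $|\pi(A)|=M\ge2$. Then*

$$r(\mathrm{co}\,A)\le 18\log\log M+12\log n+70 .$$

*Proof.* Shrink $\Delta$ and $\Delta'$ slightly, to simplices $\Delta_1\subset\mathrm{int}\,\Delta$ and $\Delta_1'\subset\mathrm{int}\,\Delta'$ with $A\subset\mathrm{int}(\Delta_1\times\Delta_1')$. Let $u_i$ be the vertices of $\Delta_1$ and $u'_j$ those of $\Delta_1'$.

Choose linear forms $\alpha_i$ and $\beta_j$ whose unique minimizers on these simplices are $u_i$ and $u'_j$ respectively. Since $n-2\ge2$, there are vectors $d_j\ne0$ and $v_j$ in $R^{n-2}$ with $\beta_j(d_j)=0$ and $\beta_j(v_j)=1$.

Take the chain of Proposition 10 with $k=\lceil\log\log M\rceil$, so that $|\Theta|\ge M$. Apply Proposition 9 with the $3(n-1)$ points $(u_i,u'_j)$, the forms $\alpha_i+\beta_j$, the vectors $(0,v_j)$, and maps $L_{ij}$ satisfying $L_{ij}e_1=(0,d_j)$. For small $\varepsilon$, the new chain starts with $6(n-1)4^k$ points of $\mathrm{int}\,Q$. It ends with the vertex set $\{u_1,u_2,u_3\}\times W$ of $\Delta_1\times\mathrm{co}\,W$, where

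$$W=\{w_{jt}\},\qquad w_{jt}=u'_j+\varepsilon td_j+\varepsilon^2t^2v_j\quad(t\in\Theta).$$

We reach the convex hull of the first set by Proposition 8, and then reach $\Delta_1\times\mathrm{co}\,W$ by at most $6k$ further excisions.

Assign distinct values $t(\gamma)\in\Theta$ to the points $\gamma\in\pi(A)$. The triangles $\Delta_1\times\{w_{j,t(\gamma)}\}$ are pairwise disjoint faces. By Proposition 3, six excisions give the convex hull of all the points $(\gamma,w_{j,t(\gamma)})$.

Each $\gamma$ is a vertex of $\mathrm{co}\,\pi(A)$. Hence the sets $\{\gamma\}\times\mathrm{co}\{w_{j,t(\gamma)}: j=1,\dots,n-1\}$ are pairwise disjoint faces of this hull. For small $\varepsilon$ they are simplices close to $\{\gamma\}\times\Delta'_1$, and they contain the points of $A$ in their relative interiors. Proposition 3 now gives $\mathrm{co}\,A$.

The total number of excisions is at most

$$\big(6\log(6n4^k)+3\log n+27\big)+6k+6+(3\log n+3)\le18k+12\log n+52 .$$

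Since $k\le\log\log M+1$, the bound follows. //

**COROLLARY 1.** *If a polytope $P\subset\mathrm{int}\,S$ is the solution set of $m$ linear inequalities, then*

$$r(P)\le33\log m+79 .$$

*Proof.* Since $P$ is bounded, $n<m$. Moreover $N\le\binom mn$. If $n\le3$, then $N\le m^3$ and Proposition 8 suffices. If $n\ge4$, Propositions 7 and 11 give

$$r(P)\le3\log m+18\log\log 2N+12\log n+79,$$

and $\log 2N\le m$ because $\binom mn\le2^{m-1}$. //

**COROLLARY 2.** *Let $n\ge4$. Every polytope $P\subset\mathrm{int}\,S$ with $N$ vertices and $\dim P<n$ satisfies*

$$\tfrac13(\log n+\log\log2N)\ \le\ r(P)\ \le\ 12\log n+18\log\log 2N+73 .$$

*Proof.* The lower bound follows from Proposition 1. The upper bound follows from Proposition 11 and the last assertion of Proposition 7. //

## 5. A LOWER BOUND

Counting vertices gave only a doubly logarithmic lower bound in $N$ for $n\ge4$, and Corollary 2 shows that no argument based on $n$ and $N$ alone can improve its order. Some polytopes nevertheless need logarithmically many excisions in each fixed dimension. To prove this we use only that the vertices of $D_{j+1}$ lie on the boundary of $D_j$.

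**PROPOSITION 12.** *Let $n\ge2$ and $k\ge1$. The interior of any $n$-simplex $S$ contains a polytope $P_1$ with at most $2n^{k+1}$ vertices, and a polytope $P_2$ defined by at most $n^k+n+1$ inequalities, such that $r(P_1)>k$ and $r(P_2)>k$.*

*Proof.* Put $d=n-1$ and $\rho=4d^2$, and write points as $(x,z)\in R^d\times R$. Let $f_1,\dots,f_n$ be unit vectors in $R^d$ forming a regular simplex centred at $0$. Its inradius is $1/d$. Define

$$Y=\{(\rho f_i,\rho^2): i=1,\dots,n\},\qquad q=(0,-\rho^2),\qquad \Sigma=\mathrm{co}(Y\cup\{q\}),$$

$$\Sigma_0=\{(x,z):\ 2f_i\cdot x-1\le z\le1\ \ (i=1,\dots,n)\}.$$

On the simplex $\Sigma_0$ we have $|z|\le1$ and $|x|\le d$. At each height $|z|\le1$, the section of $\Sigma$ contains the ball about $0$ of radius $(\rho^2-1)/(2\rho d)>d$. Hence $\Sigma_0\subset\mathrm{int}\,\Sigma$.

For $\delta>0$, consider the affine maps

$$\phi_i(x,z)=(f_i+\delta x,\ 1+2\delta f_i\cdot x+\delta^2z).$$

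Each of them multiplies $z-|x|^2$ by $\delta^2$. We claim that, for small $\delta$:

(∗) *If a polytope $D$ contains all the sets $\phi_i(Y)$ and has no vertex in $\mathrm{int}\,\Sigma$, then $D\supset\phi_i(\Sigma)$ for some $i$.*

Suppose, to the contrary, that for each $i$ the polytope $\phi_i^{-1}(D)$ contains $Y$ but not $q$. Separate it strictly from $q$. Since $(0,\rho^2)\in\mathrm{co}\,Y$, the separating inequality can be written as $z\ge\xi_i\cdot x+\beta_i$, with $-\rho^2<\beta_i\le\rho^2$. Its validity on $Y$ gives $\xi_i\cdot f_j\le2\rho$ for all $j$, so $|\xi_i|\le2\rho d$.

Applying $\phi_i$, we find that $D$ satisfies

$$z\ge2f_i\cdot x-1+\delta\,\xi_i\cdot(x-f_i)+\delta^2\beta_i\qquad(i=1,\dots,n).$$

A lowest vertex of $D$ also satisfies $z\le(1+\delta\rho)^2$, because $D\supset\phi_1(Y)$. As $\delta\to0$, these $n+1$ inequalities tend to the facet inequalities of $\Sigma_0$, uniformly in $D$. So for small $\delta$ this vertex lies in $\mathrm{int}\,\Sigma$, a contradiction. This proves (∗).

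Fix such a $\delta$. For a word $\omega=i_1\dots i_j$, put $\phi_\omega=\phi_{i_1}\circ\dots\circ\phi_{i_j}$. Let $X$ be the union of the sets $\phi_\omega(Y)$ over all words of lengths $1,\dots,k$. Then $X$ lies on the paraboloid $z=|x|^2$, and $|X|\le n(n+\dots+n^k)\le2n^{k+1}$.

Put $P_1=\mathrm{co}\,X$. Let $P_2$ be the intersection of an $n$-simplex containing $X$ with the $n^k$ half-spaces $\phi_\omega(\{z\ge0\})$, $|\omega|=k$. Both polytopes contain $X$, and neither contains any point $\phi_\omega(q)$ with $|\omega|=k$. All $n$-simplices are affinely equivalent, so we may assume that $\mathrm{int}\,S$ contains $\Sigma$, $P_1$ and $P_2$.

Suppose that $S=D_0,D_1,\dots,D_k$ is a sequence of excisions ending with $P_1$ or $P_2$. (A shorter sequence can be padded by taking $G=\emptyset$.) Every $D_j$ contains $X$. We show by induction that $D_j\supset\phi_\omega(\Sigma)$ for some word $\omega$ of length $j$.

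This holds for $j=0$. If it holds for some $j<k$, then $D_{j+1}$ has no vertex in $\mathrm{int}\,\phi_\omega(\Sigma)$, since its vertices lie on edges of $D_j$. Applying (∗) to $\phi_\omega^{-1}(D_{j+1})$ gives the assertion for $j+1$.

Thus $D_k$ contains a point $\phi_\omega(q)$ with $|\omega|=k$, a contradiction. //

*Remark 2.* Consider the maximum of $r(P)$ over all polytopes $P\subset\mathrm{int}\,S$ defined by at most $m>n$ inequalities. By Propositions 1 and 12 and Corollary 1, it lies between absolute constant multiples of

$$\log n+\frac{\log m}{\log n}\qquad\text{and}\qquad\log m .$$

The two orders agree when $n$ is fixed, and also when $m$ is at most a fixed power of $n$. We have not determined the order in the range between these cases.

## 6. EXAMPLES

Let $P$ be any convex polygon with $N$ vertices in the interior of $S$. If $S$ is a triangle or a tetrahedron, $r(P)$ has order $\log N$, by Propositions 1 and 8. If $S$ is a four-dimensional simplex, $r(P)$ has order $\log\log N$, by Corollary 2.

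An $n$-dimensional cube has $2^n$ vertices, and an $n$-dimensional cross-polytope has $2^n$ facets. For either of them, placed in the interior of $S$, the number $r(P)$ has order $\log n$. The lower bound is Proposition 1, and the upper bounds are Corollary 1 and Proposition 8 respectively.

Finally, let $P$ be the convex hull of the midpoints of the edges of $S$. It has $\binom{n+1}2$ vertices and is defined by the $2n+2$ inequalities $0\le\lambda_i\le\frac12$. If one excision removed two vertices of $S$, the set $G$ would contain the edge joining them, and by (1) the midpoint of that edge would be lost. The vertices of $S$ must therefore be removed one at a time, and $r(P)=n+1$. So the hypothesis $P\subset\mathrm{int}\,S$ cannot be omitted from Proposition 8 or Corollary 1. The same argument within a facet of $S$ shows that it cannot be omitted from Corollary 2. After an arbitrarily small contraction towards the centre of $S$, the same polytope is reached by $O(\log n)$ excisions.
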